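\documentclass[12pt,leqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PM}{\mathsf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Pb}{\bar{\Phi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}

\title[Martingales with random conditional correlations]{A One-Sided Berry-Esseen Bound for Martingales with Random Conditional Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This note studies the sum $S$ of $n$ martingale differences in $\R^d$ whose coordinates have unit conditional variances, while their conditional correlations may depend on the past. We ask how far the probability that $S$ lies in a lower orthant can fall below its value for independent normal coordinates. When the correlations are unrestricted, the Bonferroni bound can be attained exactly, for every $n$ and $d\ge 2$, with each coordinate a Gaussian random walk. When they are at least $-\rho$, and the third moments of the maximum norms of the differences are at most $\gamma$, the shortfall for the largest coordinate of $S$ is at most a universal constant times $\rho\ln(e/\rho)+\gamma^{1/2}[\ln(edn)]^{5/4}n^{-1/4}$. No covariance matrix is assumed to be non-singular. We find the exact order in $\rho$ and $d$ of the first term, both for maxima and for general orthants. For the latter it is small only when $\rho^2\ln d$ is small.

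\bigskip

\noindent\textsc{Keywords.} Berry-Esseen bound; Bonferroni inequality; Co-adapted coupling; Slepian's inequality; Vector-valued martingale
\end{abstract}

\maketitle

\section{Introduction}

Consider a filtration $\{\F_i\}_{i=0}^n$ on a probability space $(\Omega,\F,\PM)$ and adapted random vectors $X_1,\ldots,X_n$ in $\R^d$ satisfying
\begin{equation}
\label{eq:ass}
	\E[X_{ij}\mid\F_{i-1}]=0 \quad\text{and}\quad \E[X_{ij}^2\mid\F_{i-1}]=1 \quad\text{a.s.}
\end{equation}
for all $i$ and $j$. (Positive $\F_0$-measurable variances that depend only on $j$ reduce to this case by rescaling.) We write $S_i:=X_1+\cdots+X_i$ and $S:=S_n$, and we assume that $\gamma:=\max_i\E[\norm{X_i}_\infty^3\mid\F_0]$ is a.s.\ finite. Under \eqref{eq:ass}, $R_i:=\E[X_iX_i^\top\mid\F_{i-1}]$ is a random correlation matrix. An example is given by the standardized residuals in the dynamic conditional correlation model of \citet{Engle}.

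Each coordinate of $S$ is normal up to an error of order $n^{-1/4}$ \citep[see][]{Bolthausen}. The approximation of the whole vector at this rate in \citet{KS} asks for more, namely that the entire matrices $R_i$ be $\F_0$-measurable. Our question is what remains true when only their diagonals are. The vector $S$ need not be close to any normal vector, but one may hope that critical values computed under independence stay conservative. For normal vectors, and hence for their mixtures, this is the content of the inequalities of \citet{Sidak} (two-sided thresholds, arbitrary correlations) and \citet{Slepian} (one-sided thresholds, non-negative correlations).

Let $A_r:=\prod_{j=1}^d(-\infty,r_j]$, let $\Phi$ be the standard normal distribution function, and let $\mu_S^{\F_0}$ be a regular conditional distribution of $S$ given $\F_0$. We measure the shortfall by
\[
	\Delta:=\sup_{r\in\R^d}\Big\{\prod_{j=1}^d\Phi(r_j/\sqrt n)-\mu_S^{\F_0}(\cdot,A_r)\Big\}.
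\]
The same supremum over vectors $r$ with equal entries is denoted by $\Delta_M$. It concerns the maximum $M(S):=\max_j S_{nj}$.

We show first that without a restriction on the correlations, the martingale structure yields no improvement on the Bonferroni inequality. Moreover, \v{S}id\'ak's inequality can fail by the largest asymptotically possible amount even when $\E X_iX_i^\top=I_d$ for all $i$ (Theorem \ref{thm:bonf}). Next, suppose that for a constant $\rho\in(0,1]$,
\begin{equation}
\label{eq:rho}
	[R_i]_{jk}\ge-\rho \quad\text{a.s.\ for all } i,j,k.
\end{equation}
With $\ln_+x:=1\vee\ln x$, put
\[
	\kappa(\rho,d):=\rho\left[\ln_+d\cdot\ln_+\Big(d\wedge\frac{1}{\rho^2\ln_+d}\Big)\right]^{1/2}
	\quad\text{and}\quad
	\kappa_M(\rho,d):=\rho\ln_+\Big(d\wedge\frac1\rho\Big).
\]
We prove that, apart from a term of order $\gamma^{1/2}[\ln(edn)]^{5/4}n^{-1/4}$, the worst-case orders of $\Delta$ and $\Delta_M$ are $1\wedge\kappa$ and $\kappa_M$, respectively (Theorems \ref{thm:upper} and \ref{thm:lower}). In particular, the cost of random correlations for the maximum is $O(\rho\ln(e/\rho))$ in every dimension.

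Earlier work on high-dimensional martingales bounds two-sided distances and treats the randomness of $R_i$ as an error term. In \citet{KS} this term is $\beta\ln_+d$ times a further logarithm. Here $\beta$ is the largest conditional mean of $\max_{j,k}|[R_i-\Sigma_i]_{jk}|$, divided by the smallest eigenvalue of the matrices $\Sigma_i:=\E[R_i\mid\F_0]$. \citet{BO}, \citet{WLKR}, and \citet{SS} work instead with the fluctuations of $\sum_iR_i$, and the last paper obtains optimal rates when this sum is deterministic. In all of these bounds the entrywise fluctuations must vanish as $d$ grows. Our bound is one-sided and uses the independent normal vector as its benchmark. In return, it permits arbitrarily large fluctuations among positive correlations, and for maxima its tolerance for negative ones does not shrink with $d$.

Among all random vectors with given identical marginals, the stochastically largest maximum was identified by \citet{LR}. We show that for normal marginals it is attained by Brownian motions with respect to a common filtration; see \citet{Deschatre} for a related extremal problem for two Brownian motions. The construction combines two known ingredients. One is the diffusion followed by a conditional Gaussian probability \citep{BM,EN}. The other is the polygon condition under which normal variables can have a constant sum \citep{WPY}. Our upper bounds use smoothing by the remaining variance, as in \citet{KR} and \citet{KS}.

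\section{Preliminary Results}

The letters $c$ and $C$ denote positive universal constants that may change from line to line, and the constants implicit in $O(\cdot)$ and $\asymp$ are universal. Relations between random variables hold a.s. We write $\ell:=\ln_+d$, $\phi:=\Phi'$, $\Pb:=1-\Phi$, and $\one$ for a vector of ones. For $z\ge0$ and $a\ge1$,
\begin{gather}
	\phi(z)\asymp(1+z)\Pb(z),\qquad \Pb(z)\le e^{-z^2/2}, \label{eq:mills}\\
	a^{-1}e^{-(a^2-1)z^2/2}\le\Pb(az)/\Pb(z)\le e^{-(a^2-1)z^2/2}. \label{eq:scale}
\end{gather}
The second line holds because $\Pb(z)/\phi(z)$ decreases and $z\Pb(z)/\phi(z)$ increases. Let $v(z):=-\ln\Phi(z)$ and $w(z):=\phi(z)/\Phi(z)$. We have $\Pb\le v\le2\Pb$ on $[0,\infty)$, and $v(z)\ge(\ln2)\vee(z^2/2)$ for $z<0$. Therefore, by \eqref{eq:mills},
\begin{equation}
\label{eq:w}
	w(z)\le C(1+z_+)v(z)\le Cv(z)[\ln_+(1/v(z))]^{1/2},\qquad z\in\R.
\end{equation}

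For $x,r\in\R^d$, $t>0$, and $\lambda\in(0,1]$, define
\[
	\varphi_r(x,t):=\prod_{j=1}^d\Phi\Big(\frac{r_j-x_j}{\sqrt t}\Big)
	\quad\text{and}\quad
	\psi_{r,\lambda}(x,t):=\exp\Big(-\lambda\sum_{j=1}^d\Pb\Big(\frac{r_j-x_j}{\sqrt t}\Big)\Big).
\]
We write $\partial_j$ for the derivative in $x_j$.

\begin{lemma}
\label{lem:der}
Let $G$ be $\varphi_r$ or $\psi_{r,\lambda}$. For all integers $s,q\ge0$, there is a constant $C_{s,q}$ depending only on $s$ and $q$ such that
\[
	\sum_{j_1,\ldots,j_s=1}^d|\partial_t^q\partial_{j_1}\cdots\partial_{j_s}G(x,t)|\le C_{s,q}(\ell/t)^{q+s/2}.
\]
\end{lemma}

\begin{proof}
For $\varphi_r$ and $q=0$ this is Lemma 2.3 in \citet{FK}. The case $q\ge1$ follows from the heat equation $\partial_t\varphi_r=\frac12\sum_j\partial_j^2\varphi_r$. If $\pi_1,\ldots,\pi_d$ are independent Poisson variables with mean $\lambda$, then
\[
	\psi_{r,\lambda}(x,t)=\E\prod_{j=1}^d\Phi\Big(\frac{r_j-x_j}{\sqrt t}\Big)^{\pi_j}.
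\]
Given the $\pi_j$, the product is a function of the first type in dimension $\Pi:=\sum_j\pi_j$, with $x_j$ repeated $\pi_j$ times. By the chain rule, it satisfies the asserted bound with $\ln_+\Pi$ in place of $\ell$. Since $\ln_+\Pi\le\ell+\ln_+(\Pi/d)$ and $\E\Pi\le d$, taking expectations completes the proof.
\end{proof}

\begin{lemma}
\label{lem:step}
Let $G$ be $\varphi_r$ or $\psi_{r,\lambda}$, let $t\ge2\ell$ and $\mu\in[0,1]$, and let $y$ be $\F_{i-1}$-measurable. Then
\[
	\E[G(y+X_i-\mu\one,t-1)\mid\F_{i-1}]\ge G(y,t)+\D-C(\ell/t)^{3/2}\E[\norm{X_i}_\infty^3\mid\F_{i-1}]-C\mu^2\ell/t,
\]
where, with all derivatives evaluated at $(y,t)$,
\[
	\D:=\frac12\sum_{j,k}[R_i]_{jk}\partial_j\partial_kG-\partial_tG-\mu\sum_j\partial_jG.
\]
\end{lemma}

\begin{proof}
Let $\xi:=X_i-\mu\one$. Expanding first in $t$ and then in $x$, we get from Lemma \ref{lem:der} that
\begin{align*}
	G(y+\xi,t-1)&=G-\partial_tG+\sum_j\xi_j\partial_jG+\frac12\sum_{j,k}\xi_j\xi_k\partial_j\partial_kG\\
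	&\quad+O\big((\ell/t)^2+(\ell/t)^{3/2}(\norm{\xi}_\infty+\norm{\xi}_\infty^3)\big).
\end{align*}
It remains to use $\E[\xi\mid\F_{i-1}]=-\mu\one$, $\E[\xi\xi^\top\mid\F_{i-1}]=R_i+\mu^2\one\one^\top$, and $\E[\norm{X_i}_\infty^3\mid\F_{i-1}]\ge1$.
\end{proof}

From now on, $L\ge\ln(edn)$ and $m\ge L^3$ are real constants, and
\[
	N:=n+m,\qquad t_i:=N-i+1,\qquad \Err:=L^{3/2}\sum_{i=1}^nt_i^{-3/2}\norm{X_i}_\infty^3.
\]
Then $t_i\ge L^3+1\ge2\ell$ and
\begin{equation}
\label{eq:err}
	\E[\Err\mid\F_0]\le2\gamma L^{3/2}m^{-1/2}.
\end{equation}
The next comparison needs no assumption on the correlations.

\begin{lemma}
\label{lem:exp}
For any $\F_0$-measurable $r$ and any $\lambda\in(0,1]$,
\[
	\E[\psi_{r,\lambda}(S,m)\mid\F_0]\ge\psi_{r,\lambda}(0,N)-C\E[\Err\mid\F_0].
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:step} with $y=S_{i-1}$, $t=t_i$, and $\mu=0$. A random $r$ is allowed because $G$ depends on $x$ and $r$ only through $r-x$. Each $p_j:=\Pb((r_j-x_j)/\sqrt t)$ solves the heat equation, and $R_i$ has unit diagonal. Hence
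\[
	\D=\frac{\lambda^2}{2}\psi_{r,\lambda}\sum_{j,k}[R_i]_{jk}(\partial_jp_j)(\partial_kp_k)\ge0,
\]
and the result follows by summing over $i$.
\end{proof}

We turn to the source of our examples. A \emph{Brownian coupling} is a process $B(t)\in\R^d$, $0\le t\le1$, whose coordinates are standard Brownian motions with respect to one filtration $\{\G_t\}$, where $\G_0$ is trivial. For each $n$, the vectors
\[
	X_i:=\sqrt n\,\big(B(i/n)-B((i-1)/n)\big),\qquad \F_i:=\G_{i/n},
\]
satisfy \eqref{eq:ass}, and $S=\sqrt nB(1)$. We call $\{X_i\}$ a \emph{Brownian sequence}. Each $X_{ij}$ is standard normal and independent of $\F_{i-1}$, so a union bound gives $\gamma\le C\ell^{3/2}$.

\begin{lemma}
\label{lem:part}
Let $d\ge2$ and $\mathcal{S}:=\{q\in(0,1)^d:\sum_jq_j=1\}$. For every $q\in\mathcal{S}$ there is a Brownian coupling such that, with probability one, exactly one of the events $\{B_j(1)>\Pb^{-1}(q_j)\}$, $1\le j\le d$, occurs.
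\end{lemma}

\begin{proof}
The function $\I:=\phi\circ\Phi^{-1}$ is strictly concave, vanishes at $0$ and $1$, and satisfies $\I(p)=\I(1-p)$. Thus $\I(p+p')<\I(p)+\I(p')$ whenever $p,p'>0$ and $p+p'<1$. Applying this to each pair among $p$, $p'$, and $1-p-p'$ shows that $\I(p)$, $\I(p')$, and $\I(p+p')$ are the sides of a non-degenerate triangle.

We first construct unit vectors $e_j(q)\in\R^2$, smooth in $q\in\mathcal{S}$, such that
\begin{equation}
\label{eq:polygon}
	\sum_{j=1}^d\I(q_j)e_j(q)=0.
\end{equation}
Let $Q_k:=\sum_{j\le k}q_j$, $V_k:=\sum_{j\le k}\I(q_j)e_j$, and $e_1:=(1,0)^\top$. For $2\le k\le d-1$, obtain $e_k$ by rotating $V_{k-1}/\norm{V_{k-1}}_2$ counterclockwise through the angle
\[
	\arccos\frac{\I(Q_k)^2-\I(Q_{k-1})^2-\I(q_k)^2}{2\I(Q_{k-1})\I(q_k)}.
\]
The fraction lies in $(-1,1)$, so the angle is smooth, and $\norm{V_k}_2=\I(Q_k)$ by induction. In particular, $\norm{V_{d-1}}_2=\I(q_d)$, and $e_d:=-V_{d-1}/\I(q_d)$ yields \eqref{eq:polygon}.

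Let $W$ be a planar Brownian motion, and consider the system
\[
	dq_j(t)=(1-t)^{-1/2}\I(q_j(t))\,e_j(q(t))^\top dW(t),\qquad q(0)=q.
\]
Its coefficients are smooth and, by \eqref{eq:polygon}, tangent to $\mathcal{S}$. It therefore has a unique strong solution in $\mathcal{S}$ on an interval $[0,\zeta)$ with $\zeta\le1$, where $\zeta<1$ only if the path leaves every compact subset of $\mathcal{S}$. Put $B_j(t):=\int_0^te_j(q(s))^\top dW(s)$. Since $(\Phi^{-1})'=1/\I$ and $(\Phi^{-1})''=\Phi^{-1}/\I^2$, It\^o's formula gives $d[\sqrt{1-t}\,\Phi^{-1}(q_j(t))]=dB_j(t)$. That is,
\[
	q_j(t)=\Phi\Big(\frac{B_j(t)-\Pb^{-1}(q_j)}{\sqrt{1-t}}\Big),\qquad t<\zeta.
\]
The integrand defining $B_j$ is bounded, so $B_j$ has a finite limit at $\zeta$. On $\{\zeta<1\}$ the path $q(t)$ would then converge in $\mathcal{S}$, which is impossible. Hence $\zeta=1$, and each $B_j$ is a Brownian motion by L\'evy's theorem. As $t\uparrow1$, $q_j(t)$ converges a.s.\ to the indicator of $\{B_j(1)>\Pb^{-1}(q_j)\}$, and these limits sum to one.
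\end{proof}

\section{Main Results}

We begin with unrestricted correlations.

\begin{theorem}
\label{thm:bonf}
Let $n\ge1$ and $d\ge2$.
\begin{enumerate}
\item[(a)] For each $r\in\R^d$ there is a Brownian sequence with
\[
	\PM(S\notin A_r)=1\wedge\sum_{j=1}^d\Pb(r_j/\sqrt n).
\]
\item[(b)] There is a Brownian sequence with $\PM(M(S)>u\sqrt n)=1\wedge d\Pb(u)$ for all $u\in\R$.
\item[(c)] There is a Brownian sequence with $\E X_iX_i^\top=I_d$ for all $i$ and
\[
	\sup_{u\ge0}\big|\PM(\norm{S}_\infty>u\sqrt n)-1\wedge2d\Pb(u)\big|\le Cd^{-1/7}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $p_j:=\Pb(r_j/\sqrt n)$ and $\tau:=\sum_jp_j$, and apply Lemma \ref{lem:part} with $q_j=p_j/\tau$. If $\tau\le1$, each event $\{S_{nj}>r_j\}$ is contained in the corresponding event of the lemma, so these events are a.s.\ disjoint. If $\tau>1$, the inclusions are reversed and one of them occurs a.s. This proves (a). For equal thresholds $q=\one/d$ does not depend on their value, which gives (b).

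For (c), define $u_0$ by $2d\Pb(u_0)=1$. Let $B$ be a standard $d$-dimensional Brownian motion on $[0,1/2]$, and set
\[
	\sigma_j:=\operatorname{sign}B_j(1/2),\qquad p_j:=\Pb\big(\sqrt2(u_0-|B_j(1/2)|)\big),\qquad\tau:=\sum_jp_j.
\]
Construct $\tilde B$ as in Lemma \ref{lem:part} from the initial condition $q_j=p_j/\tau$ and an independent $W$. For $t\ge1/2$, let $B_j(t):=B_j(1/2)+2^{-1/2}\sigma_j\tilde B_j(2t-1)$. Then $B$ is a Brownian coupling. Its law is unchanged when the sign of any one coordinate is reversed, so $\E X_iX_i^\top=I_d$.

Let $\Lambda_u:=\#\{j:\sigma_jB_j(1)>u\}$. Given $B(1/2)$, the variable $\Lambda_{u_0}$ has mean $\tau$ and, as in (a), is positive with probability $1\wedge\tau$. The $p_j$ are i.i.d., and $\E\tau\le2d\Pb(u_0)=1$. Consequently,
\[
	\E(\Lambda_{u_0}-1)_+=\E(\tau-1)_+\le(\operatorname{Var}\tau)^{1/2}\le(d\,\E p_1^2)^{1/2}.
\]
If $Y,Y_1,Y_2$ are independent $\mathcal{N}(0,1/2)$ variables, then \eqref{eq:scale} gives
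\[
	\E p_1^2=\PM(|Y|+Y_1>u_0,\,|Y|+Y_2>u_0)\le2\Pb(2u_0/\sqrt3)\le d^{-1}e^{-u_0^2/6}.
\]
Also, for $u\ge u_0$,
\[
	\E\Lambda_u=2d\,\PM(Y>0,\,Y+Y_1>u)\ge2d\Pb(u)-2d\Pb(\sqrt2u_0)\ge2d\Pb(u)-e^{-u_0^2/2}.
\]
Thus, for such $u$,
\[
	\PM(\norm{B(1)}_\infty>u)\ge\E\Lambda_u-\E(\Lambda_{u_0}-1)_+\ge2d\Pb(u)-2e^{-u_0^2/12}.
\]
By \eqref{eq:mills}, $e^{-u_0^2/12}\le C(\sqrt\ell/d)^{1/6}\le Cd^{-1/7}$. Monotonicity handles $u<u_0$, and the opposite inequality is the union bound.
\end{proof}

We now impose \eqref{eq:rho}. In the next lemma, positive semi-definiteness of $R_i$ controls the coordinates that are far from their thresholds. The effect of the other coordinates is offset by a small deterministic drift.

\begin{lemma}
\label{lem:orth}
Suppose that \eqref{eq:rho} holds. For any $\F_0$-measurable $r$,
\[
	\E[\varphi_r(S,m)\mid\F_0]\ge\varphi_r(0,N)-C\kappa(\rho,d)-C\E[\Err\mid\F_0].
\]
\end{lemma}

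\begin{proof}
Write $\kappa(\rho,d)=\kappa=\rho\sqrt{\ell b}$, where $b:=\ell\wedge\ln_+(1/(\rho^2\ell))$. We may assume that $\kappa$ is below a small universal constant. In particular, $\rho^2\ell\le1$.

Fix $i$ and $y$. Let $t:=t_i$ and $h=h_i:=1+\ln(N/t_i)\in[1,L]$. Let $v_j$ and $w_j$ be the values of $v$ and $w$ at $(r_j-y_j)/\sqrt t$, and put $H:=\sum_jv_j$ and $U:=\sum_jw_j$. For $G=\varphi_r$, the quantity $\D$ in Lemma \ref{lem:step} is
\begin{equation}
\label{eq:D}
	\D=\frac{e^{-H}}{t}\Big(\frac12\sum_{j\ne k}[R_i]_{jk}w_jw_k+\mu\sqrt t\,U\Big).
\end{equation}
Using \eqref{eq:w} separately for $v_j\le1/(ed)$ and $v_j>1/(ed)$, we obtain
\begin{equation}
\label{eq:U}
	U\le C\sqrt\ell\,(1+H).
\end{equation}
Let $\delta:=\rho^2\ell e^{-h}\le1/e$ and $J:=\{j:v_j>\delta\}$. We have $x\ln(1/x)\le\sqrt x$ for $x>0$ and $\ell\wedge\ln(1/\delta)\le b+h\le2bh$. Hence \eqref{eq:w} and \eqref{eq:U} imply that
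\[
	\sum_{j\notin J}w_j^2\le C\sqrt\delta\,H
	\quad\text{and}\quad
	\sum_{j\in J}w_j\le C\sqrt{bh}\,(1+H).
\]
Apply positive semi-definiteness to the pairs with both indices outside $J$, and \eqref{eq:rho} to all other pairs. For a universal $K\ge1$, this gives
\begin{align*}
	\frac12\sum_{j\ne k}[R_i]_{jk}w_jw_k&\ge-\frac12\sum_{j\notin J}w_j^2-\rho\,U\sum_{j\in J}w_j\\
	&\ge-K\sqrt\delta\,H-K\rho\sqrt{bh}\,(1+H)U.
\end{align*}
Choose $\mu=\mu_i:=K\rho\sqrt{bh}\,(1+h)/\sqrt t$. By \eqref{eq:D} and \eqref{eq:U},
\begin{equation}
\label{eq:Dlow}
	\D\ge-\frac{Ke^{-H}}{t}\big(\sqrt\delta\,H+\rho\sqrt{bh}\,(H-h)_+U\big)
	\ge-\frac{C\kappa\sqrt h\,e^{-h/2}}{t}\ge-\frac{C\kappa\sqrt h}{\sqrt{tN}},
\end{equation}
uniformly in $y$. Taking $\kappa\le1/(2K)$ and recalling that $h\le L$ and $t\ge L^3$, we also have $\mu\le1$ and $\mu^2\ell/t\le L^3/t^2\le(L/t)^{3/2}$.

Now let $a_i:=\sum_{k>i}\mu_k$, apply Lemma \ref{lem:step} with $y=S_{i-1}+a_{i-1}\one$, and sum over $i$. Since
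\[
	\sum_{i=1}^nh_i^{3/2}t_i^{-1/2}\le\int_0^N(1+\ln(N/t))^{3/2}t^{-1/2}\,dt\le C\sqrt N,
\]
we have $a_0\le C\rho\sqrt{bN}$, and \eqref{eq:Dlow} yields
\[
	\E[\varphi_r(S,m)\mid\F_0]\ge\varphi_r(a_0\one,N)-C\kappa-C\E[\Err\mid\F_0].
\]
Finally, $\varphi_r(0,N)-\varphi_r(a_0\one,N)\le Ca_0\sqrt{\ell/N}\le C\kappa$ by Lemma \ref{lem:der}.
\end{proof}

For equal thresholds, the correlations can do little harm before the last $O(\ln(1/\rho)/\ell)$ fraction of the sample. By that time, only $\rho^{-C}$ coordinates still matter.

\begin{lemma}
\label{lem:max}
Suppose that \eqref{eq:rho} holds and $m\le n/L$. For any $u\in\R$,
\[
	\E[\varphi_{u\one}(S,m)\mid\F_0]\ge\varphi_{u\one}(0,N)-C\kappa_M(\rho,d)-C\gamma L^{3/2}m^{-1/2}.
\]
\end{lemma}

\begin{proof}
We may assume that $b:=\ln(1/\rho)\ge1$. Let $K$ be a large universal constant. If $\ell\le Kb$, then $\kappa\le\rho\ell\le K\kappa_M$, and Lemma \ref{lem:orth} and \eqref{eq:err} suffice. Suppose therefore that $\ell>Kb$, so that $\kappa_M=\rho b$.

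Put $\nu:=u/\sqrt N$ and $\tau:=d\Pb(\nu)$. Then $1-\tau\le\varphi_{u\one}(0,N)\le e^{-\tau}$. The assertion is trivial if $\tau>b$, and the case $\tau<\rho$ follows from the case $\tau=\rho$ by monotonicity in $u$. So let $\rho\le\tau\le b$. For large $K$, \eqref{eq:mills} then shows that $\nu>0$ and $\ell\le\nu^2\le3\ell$. As $N\ge3\ell$, there is an integer $n_1$ such that $t:=N-n_1$ and $\theta:=t/N$ satisfy
\[
	8b\le\theta\nu^2\le9b.
\]
It follows that $\theta\le1/2$ and $t\ge8n/(3\ell)\ge2m$. In particular, $0<n_1<n$. Define
\[
	z_j:=\frac{u-S_{n_1j}}{\sqrt t},\qquad p_j:=\Pb(z_j),\qquad J:=\{j:z_j\le\sqrt{28b}\},\qquad\eta:=\gamma L^{3/2}m^{-1/2}.
\]

Apply Lemma \ref{lem:exp} to $X_1,\ldots,X_{n_1}$, with some $s\ge m$ in place of $m$. The choice $s=t$, $\lambda=1$ gives
\begin{equation}
\label{eq:first}
	\E\big[e^{-\sum_jp_j}\mid\F_0\big]\ge e^{-\tau}-C\eta.
\end{equation}
For general $s$ and $\lambda$, the inequality $1\wedge x\le2(1-e^{-x})$, $x\ge0$, gives
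\[
	\E\Big[1\wedge\lambda\sum_j\Pb\big(z_j\sqrt{t/s}\big)\Bigm|\F_0\Big]\le2\lambda d\,\Pb\big(u/\sqrt{n_1+s}\big)+C\eta.
\]
We use this twice. First take $s=t/2$ and $\lambda=1$. We have $\Pb(z)^2\le\Pb(\sqrt2z)$ for all $z$, and $d\Pb(\nu/\sqrt{1-\theta/2})\le\tau e^{-\theta\nu^2/4}\le be^{-2b}\le\rho$ by \eqref{eq:scale}. Next take $s=2t$ and $\lambda=e^{-7b}$. By \eqref{eq:scale} again, $p_j\le\lambda\Pb(z_j/\sqrt2)$ for $j\notin J$, and $\lambda d\Pb(\nu/\sqrt{1+\theta})\le2be^{-5b/2}\le\rho$. Together these yield
\begin{equation}
\label{eq:second}
	\E\Big[\Big(1\wedge\sum_jp_j^2\Big)+\Big(1\wedge\sum_{j\notin J}p_j\Big)\Bigm|\F_0\Big]\le4\rho+C\eta.
\end{equation}

Let a superscript restrict $\varphi$ or $\psi$ to a set of coordinates, the empty set giving the value one. Then
\[
	\varphi_{u\one}\ge\varphi_{u\one}^J-\big(1-\varphi_{u\one}^{J^c}\big)\ge\varphi_{u\one}^J-2\big(1-\psi_{u\one,1}^{J^c}\big).
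\]
On the event $\{\sum_jp_j^2\le1\}$ we have $|J|\le\Pb(\sqrt{28b})^{-2}\le e^{Cb}$, so $\kappa(\rho,|J|)\le C\rho b$. Consider the remaining differences $X_{n_1+1},\ldots,X_n$, with $\F_{n_1}$ as the initial $\sigma$-field and $u\one-S_{n_1}$ as the vector of thresholds. For each of the finitely many values of the $\F_{n_1}$-measurable set $J$, apply Lemma \ref{lem:orth} to the coordinates in $J$ and Lemma \ref{lem:exp} to those in $J^c$. Since $\prod_{j\in J}(1-p_j)\ge e^{-\sum_jp_j}-\sum_jp_j^2$, on the above event we get
\begin{align*}
	\E[\varphi_{u\one}(S,m)\mid\F_{n_1}]&\ge e^{-\sum_jp_j}-\Big(1\wedge\sum_jp_j^2\Big)-2\Big(1\wedge\sum_{j\notin J}p_j\Big)\\
	&\quad-C\rho b-C\E[\Err\mid\F_{n_1}].
\end{align*}
Off that event the right-hand side is negative, so the inequality holds there too. Take conditional expectations given $\F_0$ and use \eqref{eq:first}, \eqref{eq:second}, and \eqref{eq:err}.
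\end{proof}

\begin{theorem}
\label{thm:upper}
Suppose that \eqref{eq:ass} and \eqref{eq:rho} hold, and let $\varepsilon_n:=\gamma^{1/2}[\ln(edn)]^{5/4}n^{-1/4}$. Then, for a universal constant $C$,
\[
	\Delta\le C\kappa(\rho,d)+C\varepsilon_n
	\quad\text{and}\quad
	\Delta_M\le C\kappa_M(\rho,d)+C\varepsilon_n\quad\text{a.s.}
\]
\end{theorem}

\begin{proof}
Let $L:=\ln(edn)$, and let $m$ be an integer with $L^3\le m\le n/L$. For $r':=r-\sqrt{2mL}\,\one$, we have $\varphi_{r'}(x,m)\le1_{A_r}(x)+e^{-L}$ for every $x$. Moreover, Lemma \ref{lem:der} gives $\varphi_{r'}(0,N)\ge\varphi_r(0,n)-CL\sqrt{m/n}$. The supremum defining $\Delta$ may be taken over rational $r$, so Lemma \ref{lem:orth} and \eqref{eq:err} imply that
\[
	\Delta\le C\kappa(\rho,d)+C\gamma L^{3/2}m^{-1/2}+CL\sqrt{m/n}.
\]
Lemma \ref{lem:max} gives the same bound for $\Delta_M$ with $\kappa_M$ in place of $\kappa$. Outside one null set, both bounds hold for all admissible $m$. On $\{\varepsilon_n\le1/2\}$, the value $m=\lceil\gamma\sqrt{Ln}\,\rceil$ is admissible and makes the last two terms $O(\varepsilon_n)$. On the complement there is nothing to prove.
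\end{proof}

Neither $\kappa$ nor $\kappa_M$ can be improved, however large $n$ is.

\begin{theorem}
\label{thm:lower}
There is a universal $c>0$ such that for all $n\ge1$, $d\ge2$, and $\rho\in(0,1]$:
\begin{enumerate}
\item[(a)] some Brownian sequence satisfying \eqref{eq:rho} has $\Delta\ge c\,(1\wedge\kappa(\rho,d))$;
\item[(b)] some Brownian sequence satisfying \eqref{eq:rho} has $\Delta_M\ge c\,\kappa_M(\rho,d)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For an integer $k\ge1$, define $u_k$ by $\Pb(u_k)=1/(2k)$. Then $\Phi(u_k)^k\ge1/2$, and $k\phi(u_k)\asymp1+u_k\asymp\sqrt{\ln_+k}$ by \eqref{eq:mills}.

(a) Let $1\le k\le d/2$, $k':=d-k$, and $a:=\rho\sqrt k$, and suppose that $a^2\le1/2$. For independent standard normal $Z_1,\ldots,Z_d$, put $\bar Z:=k^{-1/2}\sum_{j\le k}Z_j$ and
\[
	Y_j:=Z_j\quad(j\le k),\qquad Y_j:=-a\bar Z+\sqrt{1-a^2}\,Z_j\quad(j>k).
\]
The correlations between distinct $Y_j$ are $0$, $-\rho$, or $a^2$. Let $B$ be a Brownian motion with this correlation matrix. We use the threshold $u_k$ for the first $k$ coordinates of $B(1)$ and $u_{k'}$ for the others. By Taylor's formula and Lemma \ref{lem:der},
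\[
	\PM\big(\max_{j>k}Y_j\le u_{k'}\mid Z_1,\ldots,Z_k\big)=\Phi(u_{k'})^{k'}+a\bar Zk'\phi(u_{k'})\Phi(u_{k'})^{k'-1}+O\big(a^2\ell(1+\bar Z^2)\big).
\]
Since $\E[\bar Z1\{\max_{j\le k}Z_j\le u_k\}]=-\sqrt k\,\phi(u_k)\Phi(u_k)^{k-1}$, it follows that
\[
	\Delta\ge c_1\rho\sqrt{\ell\ln_+k}-C_1\rho^2k\ell
\]
for universal $c_1,C_1>0$. Let $c_2:=(1/2)\wedge(c_1/(2C_1))$. If $\rho\sqrt\ell\le c_2$, take $k:=\lfloor(d/2)\wedge(c_2/(\rho\sqrt\ell))\rfloor$. Then $a^2\le1/2$, the second term is at most half of the first, and $k\ge c\,(d\wedge(\rho^2\ell)^{-1})^{1/2}$. Hence $\Delta\ge c\kappa$. If $\rho\sqrt\ell>c_2$, the construction for $c_2/\sqrt\ell$ in place of $\rho$ gives $\Delta\ge c$.

(b) Since $\rho\le\kappa_M\le1$, it suffices to treat $\rho\le\rho_0$ for a small universal $\rho_0$. Let
\[
	u:=u_d,\qquad b:=\ln_+(d\wedge\rho^{-1}),\qquad\theta:=\tfrac12\wedge\big(u^{-2}\ln(1/\rho)\big),
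\]
so that $\theta u^2\asymp b$. Partition $\{1,\ldots,d\}$ into sets $D_1$ and $D_2$ of size at least $d/3$. Run a standard $d$-dimensional Brownian motion $B$ up to time $1-\theta$. Put $z_j:=(u-B_j(1-\theta))/\sqrt\theta$ and, for $a=1,2$,
\[
	J_a:=\{j\in D_a:z_j\le u\sqrt\theta\},\quad
	\Omega_a:=\Big\{|J_a|\le\frac1{2\rho}\Big\},\quad
	F_a:=\prod_{j\in D_a}\Phi(z_j)\sum_{j\in J_a}w(z_j).
\]
On $\Omega_1\cap\Omega_2$, let $\Gamma$ be the symmetric matrix with ones on $(J_1\times J_2)\cup(J_2\times J_1)$ and zeros elsewhere. Off this event, let $\Gamma:=0$. Then $I_d-s\Gamma\succeq I_d/2$ for $0\le s\le\rho$. Continue $B$ on $[1-\theta,1]$ with correlation matrix $I_d-\rho\Gamma$. Each $R_i$ is a conditional average of $I_d$ and $I_d-\rho\Gamma$, so \eqref{eq:rho} holds.

Let $P(s)$ be the distribution function of $\mathcal{N}(0,I_d-s\Gamma)$ evaluated at $z$. Then $\E P(0)=\Phi(u)^d$ and $\E P(\rho)=\PM(M(B(1))\le u)$. By the identity of \citet{Plackett}, the derivative in $s$ acts as $-\frac12\sum_{j,k}\Gamma_{jk}\,\partial^2/\partial z_j\partial z_k$. Thus $P'(0)=-F_1F_21_{\Omega_1\cap\Omega_2}$. Furthermore, $P(s)$ is an average of translates of $\varphi_z(\cdot,1/2)$, and $P''(s)$ involves derivatives in at most $d\wedge\rho^{-1}$ coordinates. Hence $|P''(s)|\le Cb^2$ by Lemma \ref{lem:der}. The two blocks are independent at time $1-\theta$, so
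\begin{equation}
\label{eq:lowM}
	\Delta_M\ge\rho\,\E[F_11_{\Omega_1}]\,\E[F_21_{\Omega_2}]-C\rho^2b^2.
\end{equation}

The product of $\phi$ and the density of $z_j$ is $\sqrt\theta\,\phi(u)$ times the $\mathcal{N}(u\sqrt\theta,1-\theta)$ density. Therefore,
\[
	\E F_a=\tfrac12|D_a|\sqrt\theta\,\phi(u)\Phi(u)^{|D_a|-1}\ge c\sqrt b.
\]
By \eqref{eq:w} and $xe^{-x}\le1$, we also have $F_a\le C(1+u\sqrt\theta)\le C\sqrt b$. Markov's inequality and \eqref{eq:scale} give
\[
	\PM(\Omega_a^c)\le2\rho d\,\Pb(u\sqrt{1-\theta})\le2\rho e^{\theta u^2/2}\le2\sqrt\rho.
\]
For small $\rho_0$, it follows that $\E[F_a1_{\Omega_a}]\ge c\sqrt b$, and \eqref{eq:lowM} yields $\Delta_M\ge c\rho b$.
\end{proof}

\begin{remark*}
(1) Suppose that $\varepsilon_n\to0$. Then $\rho\to0$ ensures $\Delta_M\to0$, and $\rho^2\ln_+d\to0$ ensures $\Delta\to0$. By Theorem \ref{thm:lower}, neither condition can be weakened. Maxima are therefore strictly more robust than general orthants. We make no claim that the logarithmic factor in $\varepsilon_n$ is optimal.

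\medskip

\noindent(2) The bound for maxima has no two-sided analog. A normal vector with unit variances and all correlations equal to $\rho$ has maximum distributed as $\sqrt\rho Z_0+\sqrt{1-\rho}\max_{1\le j\le d}Z_j$, where the $Z_j$ are independent standard normal variables. For fixed $\rho>0$, its Kolmogorov distance from $\max_{1\le j\le d}Z_j$ tends to one as $d\to\infty$.

\medskip

\noindent(3) Dependence of the correlations on the past is essential in Theorem \ref{thm:bonf}(b,c). Among centered normal vectors with unit variances, the maximum is stochastically largest when all correlations equal $-1/(d-1)$ \citep{Mulgund}. Letting $n\to\infty$ in Theorem \ref{thm:upper}, we see that the shortfall for the maximum of any such vector is $O(d^{-1}\ln d)$. In Theorem \ref{thm:bonf}(b), by contrast, $\Delta_M\to1/e$ as $d\to\infty$. Similarly, when $2d\Pb(u)=1$, \v{S}id\'ak's inequality gives the cube $[-u,u]^d$ probability at least $(1-1/d)^d\to1/e$ under every such normal law. In Theorem \ref{thm:bonf}(c), the probability that $S/\sqrt n$ lies in this cube tends to zero.

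\medskip

\noindent(4) Condition \eqref{eq:rho} can be relaxed to a moment condition at the cost of a logarithm. Let $\rho_i:=\max_{j,k}(-[R_i]_{jk})_+$, and suppose only that $\E[\rho_i\mid\F_0]\le\rho$ for all $i$. Then
\[
	\Delta_M\le C\kappa_M(\rho,d)\ln(en)+C\varepsilon_n\quad\text{a.s.}
\]
Indeed, \eqref{eq:D} with $\mu=0$ and \eqref{eq:U} give $\D\ge-C\rho_i\ell/t_i$. Thus Lemma \ref{lem:orth} holds with $\ell\sum_i\E[\rho_i\mid\F_0]/t_i$ in place of $\kappa(\rho,d)$. The proof of Lemma \ref{lem:max} uses \eqref{eq:rho} only through that lemma, in dimension at most $d\wedge\rho^{-C}$, and $\sum_i1/t_i\le\ln(en)$. If the matrices $\Sigma_i$ have non-negative entries, the moment condition holds whenever the quantity $\beta$ of \citet{KS} is at most $\rho$. In this one-sided comparison of maxima with the independent case, the factor $\ln_+d$ multiplying $\beta$ in their bound is thus replaced by $\ln_+(d\wedge\rho^{-1})$.
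\end{remark*}

\begin{thebibliography}{99}

\bibitem[Barthe and Maurey(2000)]{BM}
Barthe, F., Maurey, B., 2000. Some remarks on isoperimetry of Gaussian type. Ann. Inst. H. Poincar\'e Probab. Statist. 36, 419--434.

\bibitem[Belloni and Oliveira(2018)]{BO}
Belloni, A., Oliveira, R.I., 2018. A high dimensional central limit theorem for martingales, with applications to context tree models. arXiv:1809.02741.

\bibitem[Bolthausen(1982)]{Bolthausen}
Bolthausen, E., 1982. Exact convergence rates in some martingale central limit theorems. Ann. Probab. 10, 672--688.

\bibitem[Deschatre(2016)]{Deschatre}
Deschatre, T., 2016. On the control of the difference between two Brownian motions: a dynamic copula approach. arXiv:1601.04546.

\bibitem[Eldan and Naor(2019)]{EN}
Eldan, R., Naor, A., 2019. Krivine diffusions attain the Goemans--Williamson approximation ratio. arXiv:1906.10615.

\bibitem[Engle(2002)]{Engle}
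Engle, R., 2002. Dynamic conditional correlation: a simple class of multivariate generalized autoregressive conditional heteroskedasticity models. J. Bus. Econom. Statist. 20, 339--350.

\bibitem[Fang and Koike(2021)]{FK}
Fang, X., Koike, Y., 2021. High-dimensional central limit theorems by Stein's method. Ann. Appl. Probab. 31, 1660--1686.

\bibitem[Kojevnikov and Song(2022)]{KS}
Kojevnikov, D., Song, K., 2022. A Berry-Esseen bound for vector-valued martingales. Statist. Probab. Lett. 186, 109448.

\bibitem[Kuchibhotla and Rinaldo(2020)]{KR}
Kuchibhotla, A.K., Rinaldo, A., 2020. High-dimensional CLT for sums of non-degenerate random vectors: $n^{-1/2}$-rate. arXiv:2009.13673.

\bibitem[Lai and Robbins(1976)]{LR}
Lai, T.L., Robbins, H., 1976. Maximally dependent random variables. Proc. Natl. Acad. Sci. USA 73, 286--288.

\bibitem[Mulgund(2026)]{Mulgund}
Mulgund, A., 2026. Stochastic domination of Gaussian maxima by the regular simplex. arXiv:2609.28452.

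\bibitem[Plackett(1954)]{Plackett}
Plackett, R.L., 1954. A reduction formula for normal multivariate integrals. Biometrika 41, 351--360.

\bibitem[\v{S}id\'ak(1967)]{Sidak}
\v{S}id\'ak, Z., 1967. Rectangular confidence regions for the means of multivariate normal distributions. J. Amer. Statist. Assoc. 62, 626--633.

\bibitem[Slepian(1962)]{Slepian}
Slepian, D., 1962. The one-sided barrier problem for Gaussian noise. Bell System Tech. J. 41, 463--501.

\bibitem[Su and Sun(2026)]{SS}
Su, Z.-Y., Sun, X., 2026. Optimal high-dimensional martingale CLTs over rectangles. arXiv:2611.27929.

\bibitem[Wang et al.(2013)]{WPY}
Wang, R., Peng, L., Yang, J., 2013. Bounds for the sum of dependent risks and worst Value-at-Risk with monotone marginal densities. Finance Stoch. 17, 395--417.

\bibitem[Wu et al.(2026)]{WLKR}
Wu, W., Le, D., Kuchibhotla, A.K., Rinaldo, A., 2026. Berry-Esseen bounds for multivariate martingale difference sequences in the Kolmogorov distance. arXiv:2605.03100.

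\end{thebibliography}

\end{document}
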